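# When Can the Residual Variance Be Estimated? A Characterization for Arbitrary Bounded Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The residual variance is the smallest mean squared error that any model can reach in a regression problem. We determine, for an arbitrary known class of regression functions, whether it can be estimated with uniform accuracy. The observations are independent and the outputs are bounded. The covariate distributions and the heteroscedastic noise are otherwise unrestricted.

The answer is given by a centered version of the fat-shattering dimension, in which points must be shattered around a member of the class. If $\Delta$ is the scale above which this dimension is finite, the minimax absolute error converges to exactly $\Delta/2$. If the dimension at scale $\varepsilon$ is $D\ge1$, the error with $M$ observations is at most $\varepsilon/2+O(\sqrt{D/M}\log M)$, and in the worst case the second term is optimal up to the logarithm. The same characterization holds for the Bayes error in binary classification.

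We then compare estimation with learning. For convex classes, the residual variance can be estimated uniformly if and only if the regression function can be learned. For nonconvex classes, it can be estimable when learning is impossible.

*Key words:* residual variance, heteroscedastic noise, Bayes error, fat-shattering dimension, minimax estimation

## 1 Introduction

Residual variance estimation asks how well an output could be predicted by the best of all models. The answer is used to select inputs and to set a target for the training error, and its appeal is that no model has to be fitted. Liitiäinen, Verleysen, Corona and Lendasse [13] formulate the problem for heteroscedastic noise and for covariates that need not be identically distributed. They observe that it appears to be considerably easier than regression itself.

Existing theory examines this observation one function class at a time. With no assumption on the regression function, consistent estimators exist, but convergence can be arbitrarily slow [3,8,9]. For Hölder classes there are rates faster than those of regression [7,14,15,16], including recent results for rough designs [4,10]. Kong and Valiant [12] show that for linear models, under assumptions on the covariates, fewer observations than variables can suffice.

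Regression, by contrast, has a general theory, based on the fat-shattering dimension [1,11]. We know of no counterpart for the residual variance. The closest results are in property testing, where near-linear lower bounds in the VC dimension hold for certain Boolean classes [6], and where testing for few relevant variables is as hard as finding them [5].

This paper has two aims. The first is to supply the general theory for independent observations with bounded outputs. We introduce a combinatorial dimension and prove that it determines the limiting minimax error of every function class, including the constant. The main difficulty is the upper bound. It must cover classes that cannot be learned, so it cannot rest on approximating the regression function.

The second aim is to decide how much easier than learning the problem can be. For nonconvex classes the difference can be infinite. For convex classes the two problems are solvable in exactly the same cases, and we bound the possible saving in sample size.

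Section 2 states the problem and the main results. Section 3 proves a combinatorial theorem, which is used for the estimator in Section 4 and for the lower bounds in Section 5. Section 6 compares estimation with learning.

## 2 Residual Variance Estimation

### 2.1 Statement of the Problem

Let $F$ be a known nonempty class of measurable functions from a space $\mathcal X$ to $[-1,1]$. We observe independent pairs $(X_i,Y_i)_{i=1}^M$ with
$$|Y_i|\le1,\qquad E[Y_i|X_i]=m(X_i),\qquad m\in F.$$
The pairs need not be identically distributed, so deterministic designs are included. The noise $r_i=Y_i-m(X_i)$ may depend on $X_i$ in any other way. The residual variance is
$$V_M=\frac1M\sum_{i=1}^M E[r_i^2]=\frac1M\sum_{i=1}^M E[Y_i^2]-\frac1M\sum_{i=1}^M E[m(X_i)^2].\tag{1}$$
Its minimax error is
$$R_M(F)=\inf_{\hat V}\ \sup\ E|\hat V-V_M|,$$
where the supremum is over all the models just described. We write $R_M^{\rm iid}(F)$ when the supremum is restricted to identically distributed pairs. Thus $R_M^{\rm iid}\le R_M$.

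For measurability, we assume that points of $\mathcal X$ are measurable and that for each box $B\subset\mathbb R^M$, the set of designs at which some $f\in F$ has its vector of values in $B$ is measurable. This holds if $F$ or $\mathcal X$ is countable.

The letter $C$ denotes absolute constants. For vectors in $\mathbb R^M$ we put $\langle u,v\rangle=M^{-1}\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$.

### 2.2 The Centered Shattering Dimension

We say that $F$ *shatters* $x_1,\dots,x_D$ *with levels* $a_i<b_i$ if for every $\sigma\in\{-1,1\}^D$ there is $f_\sigma\in F$ with
$$f_\sigma(x_i)\ge b_i\ \text{ if }\sigma_i=1,\qquad f_\sigma(x_i)\le a_i\ \text{ if }\sigma_i=-1.$$
The fat-shattering dimension $\mathrm{fat}_\gamma(F)$ is the supremum of the $D$ for which this is possible with $b_i-a_i\ge2\gamma$ for all $i$.

**Definition.** For $\varepsilon>0$, the *centered shattering dimension* $D_\varepsilon(F)$ is the supremum of the $D$ for which $F$ shatters some $x_1,\dots,x_D$ with levels $a_i<b_i$, and a single function $g\in F$ satisfies
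$$(g(x_i)-a_i)(b_i-g(x_i))\ge\varepsilon,\qquad i=1,\dots,D.\tag{2}$$
We call $g$ the center, and we put
$$\Delta(F)=\inf\{\varepsilon>0:\ D_\varepsilon(F)<\infty\}.$$

The product in (2) is the variance of a variable with values $a_i,b_i$ and mean $g(x_i)$. It measures how much variation of the regression function can pass for noise around $g$. The main result is that nothing else obstructs estimation.

**Theorem 1** *Let $\varepsilon>0$.*

*(a) If $D=D_\varepsilon(F)$ is finite, then for all $M\ge2$,*
$$R_M(F)\le\frac\varepsilon2+C\sqrt{\frac{D+1}{M}}\,\log M.$$

*(b) If $D_\varepsilon(F)\ge D$ for an integer $D\ge2$, and $N=\lceil D/(10\log_2D)^2\rceil$, then*
$$R_M(F)\ge\frac\varepsilon2-\frac2D\quad\text{for }M\le N,\qquad R_M^{\rm iid}(F)\ge\frac\varepsilon2-\frac{3M^2}{N}\quad\text{for all }M.$$

Both parts have the same scale and the same leading constant. With general designs, the sample size needed to approach the error $\varepsilon/2$ is therefore governed linearly by $D_\varepsilon$, up to logarithms. The limit can be read off exactly.

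**Theorem 2** *For every class $F$,*
$$\lim_{M\to\infty}R_M(F)=\lim_{M\to\infty}R_M^{\rm iid}(F)=\frac{\Delta(F)}2.$$
*In particular, a uniformly consistent estimator exists if and only if $D_\varepsilon(F)<\infty$ for every $\varepsilon>0$.*

**Proof** If $\varepsilon>\Delta(F)$, Theorem 1(a) gives $\limsup R_M\le\varepsilon/2$. If $0<\varepsilon<\Delta(F)$, let $D\to\infty$ in Theorem 1(b). This gives $R_M^{\rm iid}\ge\varepsilon/2$ for every $M$. □

It matters that the center belongs to the class. Let $H$ be a class of $\pm1$-valued functions on a countable set, and define
$$F_H=\{f:\ \text{for some }h\in H,\ f(x)\in\{0,h(x)\}\text{ for all }x\}.\tag{3}$$
With binary labels, the label equals $h(x)$ except on an arbitrary unknown set, where it is a coin toss. On an infinite domain this set cannot be learned. However, a center must vanish at the shattered points, and $H$ must then shatter them. Hence $D_\varepsilon(F_H)$ is at most the VC dimension of $H$.

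### 2.3 Other Loss Functions

The proofs use only the convexity of the square in (1). Let $\phi$ be a convex function on $[-1,1]$ with Lipschitz constant at most $2$, and put
$$Q_M=\frac1M\sum_{i=1}^M E[\phi(m(X_i))].$$
For labels $\pm1$ and $\phi(u)=|u|/2$, the Bayes classification error is $1/2-Q_M$.

For $-1\le a<c<b\le1$, let
$$G(a,c,b)=\frac{(b-c)\phi(a)+(c-a)\phi(b)}{b-a}-\phi(c)$$
be the height of the chord above the graph. When $\phi(u)=u^2$, it equals $(c-a)(b-c)$.

**Theorem 3** *Replace (2) by the conditions $a_i<g(x_i)<b_i$ and $G(a_i,g(x_i),b_i)\ge\varepsilon$. Then Theorems 1 and 2 hold for the estimation of $Q_M$. The lower bounds hold already for outputs in $\{-1,1\}$.*

Sections 4 and 5.1 prove Theorem 1 in this form. The version for $V_M$ follows by taking $\phi(u)=u^2$. Indeed, the sample mean of the $Y_i^2$ estimates the first term of (1) with error at most $M^{-1/2}$, and that term equals one for outputs $\pm1$.

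We use two properties of $G$. By convexity, it does not decrease when $a$ decreases or $b$ increases. Also, if $\psi(u)=\phi(u)-tu$, then
$$G(a,c,b)\ge\min\{\psi(a),\psi(b)\}-\psi(c),\tag{4}$$
with equality when $t$ is the slope of the chord.

For $|t|\le2$, the function $\psi$ is $4$-Lipschitz. Thus $G(a,c,b)\ge\varepsilon$ implies $(c-a)(b-c)\ge\varepsilon^2/16$. It follows that whenever the residual variance is uniformly estimable, so is every $Q_M$, including the Bayes error.

## 3 On Words and Intervals

Let $\Sigma$ be a finite alphabet, and attach a nonempty compact interval $I_u\subset\mathbb R$ to each letter $u$. Two letters *conflict* if their intervals are disjoint.

Let $P\subset\Sigma^M$ be a nonempty set of words. A *cube* of $P$ consists of a set $S$ of coordinates and a pair of conflicting letters for each $i\in S$, such that every choice of one letter from each pair agrees on $S$ with some word of $P$. Its dimension is $|S|$. The empty cube is allowed.

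The next theorem says that if there is no large cube, a few vectors suffice to meet the intervals of all the words. Its proof adapts the halving argument of Alon, Hanneke, Holzman and Moran [2] for partial concept classes. Counting shattered sets together with their levels goes back to [1].

**Theorem 4** *Suppose that every cube of $P$ has dimension at most $N$, and let $B=1+M|\Sigma|^2$. Then there is a set $\mathcal S\subset(\bigcup_uI_u)^M$ with*
$$\log_2|\mathcal S|\le N(\log_2B)^2$$
*such that for every $p\in P$, some $s\in\mathcal S$ satisfies $s_i\in I_{p_i}$ for all $i$.*

**Proof** For $P'\subset P$, let $\tau(P')$ be the number of cubes of $P'$, with $\tau(\emptyset)=0$. Then $\tau(P)\le B^N$. Write $P'_{i,u}=\{p\in P':p_i=u\}$. If $u$ and $v$ conflict, then
$$\tau(P')\ge\tau(P'_{i,u})+\tau(P'_{i,v}).\tag{5}$$
To see this, note that a cube of either subset is a cube of $P'$ that does not use coordinate $i$. A cube common to both subsets gives one more cube of $P'$, by adding coordinate $i$ with the pair $\{u,v\}$.

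Call $u$ *heavy* for $(P',i)$ if $\tau(P'_{i,u})>\tau(P')/2$. By (5), the intervals of heavy letters intersect pairwise, so they have a common point. Fix such a point $s(P',i)$. If no letter is heavy, fix any point of $\bigcup_uI_u$.

Given $p\in P$, start with $P'=P$ and treat $i=1,\dots,M$ in turn.

- If $s(P',i)\in I_{p_i}$, put $s_i=s(P',i)$.
- Otherwise, record the pair $(i,p_i)$, let $s_i$ be the left endpoint of $I_{p_i}$, and replace $P'$ by $P'_{i,p_i}$.

In the second case $p_i$ is not heavy, so $\tau(P')$ is at least halved. Since $p$ stays in $P'$, we always have $\tau(P')\ge1$. Hence there are at most $N\log_2B$ records.

The records determine $s$. There are at most $(1+M|\Sigma|)^{N\log_2B}$ possible sets of records, and we let $\mathcal S$ consist of the resulting vectors. □

## 4 An Estimator of Residual Variance

Even when $m$ cannot be recovered, a linear statistic $\langle s,Y\rangle$ estimates the corresponding linear statistic of $m$. We therefore look for a small family of linear statistics that separates any two members of $F$ with different values of $Q_M$. The family is obtained by applying Theorem 4 to *pairs* of functions.

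### 4.1 A Small Family of Linear Statistics

Fix a design $x_1,\dots,x_M$. Round the values of each $f\in F$ down to the grid $\Gamma=\{k/M:|k|\le M\}$, and let $\bar F\subset\Gamma^M$ be the finite set of resulting vectors. Put
$$\Phi(f)=\frac1M\sum_{i=1}^M\phi(f_i),\qquad\varepsilon'=\varepsilon+\frac8M.$$

**Theorem 5** *If $D=D_\varepsilon(F)<\infty$ and $M\ge2$, there is a set $\mathcal S\subset[-2,2]^M$ with $\log|\mathcal S|\le CD\log^2M$ such that*
$$\Phi(f)-\Phi(g)\le\varepsilon'+\max_{s\in\mathcal S}\langle s,f-g\rangle\qquad\text{for all }f,g\in\bar F.\tag{6}$$

**Proof** Take $\Sigma=\Gamma^2$, and attach to the letter $(u,v)$ the interval
$$I_{(u,v)}=\{t\in[-2,2]:\ \phi(u)-\phi(v)\le\varepsilon'+t(u-v)\}.$$
It contains $2$ if $u\ge v$, and it contains $-2$ if $u\le v$. Let $P$ consist of the words $((f_i,g_i))_{i=1}^M$ with $f,g\in\bar F$.

If $s_i\in I_{(f_i,g_i)}$ for all $i$, averaging over $i$ gives $\Phi(f)-\Phi(g)\le\varepsilon'+\langle s,f-g\rangle$. By Theorem 4, it is thus enough to show that every cube of $P$ has dimension at most $D$.

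Consider first a single conflicting pair. Its letters have the form $(b,c)$ with $b>c$ and $(a,c')$ with $a<c'$, and some $t\in[-2,2]$ lies in neither interval. With $\psi(u)=\phi(u)-tu$, this means that
$$\psi(b)>\psi(c)+\varepsilon',\qquad\psi(a)>\psi(c')+\varepsilon'.$$
Let $c^*$ be one of $c,c'$ at which $\psi$ is smallest. Then
$$\min\{\psi(a),\psi(b)\}>\psi(c^*)+\varepsilon'.\tag{7}$$

We claim that $a<c^*<b$. Suppose that $c^*=c$, the other case being symmetric. We know that $c<b$. If $c\le a$, then $a\in[c,c']$, and convexity gives $\psi(a)\le\max\{\psi(c),\psi(c')\}=\psi(c')$. This is a contradiction, and the claim follows.

Now take a cube on a set $S$, and define $a_i,b_i,c_i^*,\psi_i$ in this way for each $i\in S$. The first components of the words realize every pattern of the values $a_i,b_i$. Undoing the rounding, we find that $F$ shatters $(x_i)_{i\in S}$ with levels $a_i+1/M$ and $b_i$.

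The cube also provides a word that has, at every $i\in S$, a letter with second component $c_i^*$. Hence there is a *single* $g\in F$ with
$$a_i+1/M\le c_i^*\le g(x_i)<c_i^*+1/M\le b_i\qquad(i\in S).$$
Since $\psi_i$ is $4$-Lipschitz, (7) implies
$$\min\{\psi_i(a_i+1/M),\psi_i(b_i)\}>\psi_i(g(x_i))+\varepsilon.$$
In particular, $g(x_i)$ lies strictly between the two levels. By (4), $G(a_i+1/M,g(x_i),b_i)\ge\varepsilon$. Thus $g$ is a center, and $|S|\le D$. □

### 4.2 The Estimator

Apply Theorem 5 to the observed covariates, and define
$$d(u,v)=\max_{s\in\mathcal S}|\langle s,u-v\rangle|,\qquad \hat Q=\min_{f\in\bar F}\{\Phi(f)+d(Y,f)\}+\frac{\varepsilon'}2.$$
The distance $d$ is of the kind used in minimum distance estimation by Yatracos [19]. The minimizing vector need not be close to $m$. For $\phi(u)=u^2$, the estimator of the residual variance is $\|Y\|^2-\hat Q$.

The sets $\bar F$ and $\mathcal S$ depend on the design through finitely many measurable events, so the estimator is measurable.

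**Proof of Theorem 1(a)** Let $\bar m\in\bar F$ be the rounded vector of $m$, and let $W=d(Y,\bar m)$. Taking $f=\bar m$ shows that the minimum defining $\hat Q$ is at most $\Phi(\bar m)+W$. On the other hand, (6) and the triangle inequality give, for every $f\in\bar F$,
$$\Phi(f)+d(Y,f)\ge\Phi(\bar m)-\varepsilon'-d(\bar m,f)+d(Y,f)\ge\Phi(\bar m)-\varepsilon'-W.$$
Therefore
$$|\hat Q-\Phi(\bar m)|\le\varepsilon'/2+W.$$

Given the covariates, $\mathcal S$ is fixed. The variables $s_ir_i$ are then independent and centered, and each lies in an interval of length $4$. Hoeffding's lemma and the usual maximal inequality yield
$$E[W]\le\frac2M+E\sqrt{\frac{8\log(2|\mathcal S|)}{M}}\le C\sqrt{\frac{D+1}M}\,\log M.$$
Finally, $\Phi(\bar m)$ is within $2/M$ of $M^{-1}\sum_i\phi(m(X_i))$. This average has mean $Q_M$ and standard deviation at most $2M^{-1/2}$. □

## 5 Lower Bounds

All outputs in this section take the values $\pm1$, so their laws are determined by their means.

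We use a standard comparison. Take two priors on the models. Suppose that the prior means of $Q_M$ differ by $\delta$, and that the two marginal laws of the data are at total variation distance $\eta$. An estimator may be clipped to the range of $\phi$, which has length at most $4$. Its means under the two priors then differ by at most $4\eta$, so its worst-case absolute error is at least
$$\delta/2-2\eta.\tag{8}$$

### 5.1 Every Centered Shattered Set Is an Obstruction

Shattering specifies the values of $f_\sigma$ only through inequalities, and the exact values might reveal information. We first pass to a subset on which they are almost fixed.

**Proof of Theorem 1(b)** Take $x_1,\dots,x_D$, levels $a_i,b_i$, functions $f_\sigma$ and a center $g$ as in the definition. Round $f_\sigma(x_i)$ to a multiple of $D^{-2}$, upwards if $\sigma_i=1$ and downwards otherwise.

Encode $f_\sigma$ as a word of length $D$ whose $i$-th letter consists of $\sigma_i$ and this rounded value. Attach to that letter the one-point interval $\{\sigma_i\}$. The alphabet has at most $5D^2$ letters, so $B\le1+25D^5\le D^{10}$.

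Any set $\mathcal S$ as in Theorem 4 must contain all $2^D$ sign vectors. Hence there is a cube of dimension $N=\lceil D/(10\log_2D)^2\rceil$. After relabeling, we obtain numbers $a_i'\le a_i$ and $b_i'\ge b_i$ in $[-1,1]$, for $i\le N$, with the following property. For every $z\in\prod_{i\le N}\{a_i',b_i'\}$, some $f_z\in F$ satisfies
$$\max_{i\le N}|f_z(x_i)-z_i|\le D^{-2}.$$

Let $Z_i\in\{a_i',b_i'\}$ be independent, with $E[Z_i]=g(x_i)$. By the monotonicity of $G$,
$$E[\phi(Z_i)]-\phi(g(x_i))=G(a_i',g(x_i),b_i')\ge\varepsilon.$$
We compare $m=g$ with the random function $m=f_Z$. For any design distribution on these points, the means of $Q_M$ differ by at least $\varepsilon-2D^{-2}$.

At distinct design points, outputs drawn with means $Z_i$ are marginally independent with means $g(x_i)$. They therefore have exactly the same law as under $g$. Replacing $Z_i$ by $f_Z(x_i)$ changes the law of $M$ outputs by at most $M/(2D^2)$ in total variation.

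For $M\le N$, use the deterministic design $x_1,\dots,x_M$. Then (8) gives the lower bound
$$\varepsilon/2-(M+1)/D^2\ge\varepsilon/2-2/D.$$

For i.i.d. data, use the uniform distribution on the $N$ points. A point is repeated with probability at most $M^2/(2N)$. Adding this to the total variation distance gives the lower bound
$$\varepsilon/2-(M+1)/D^2-M^2/N\ge\varepsilon/2-3M^2/N.\qquad\square$$

### 5.2 The Rate of Convergence Is Sharp

Least squares fits a class of dimension $D$ with squared error about $D/M$, so one might hope for this rate in Theorem 1(a). The classes (3) rule it out.

**Theorem 6** *Let $M\ge4$ and $1\le D\le M$. There is a class $F$ with $D_\varepsilon(F)\le D$ for all $\varepsilon>0$ and*
$$R_M(F)\ge\frac1{16}\sqrt{\frac DM}.$$

**Proof** Use the design $\mathcal X=\{1,\dots,M\}$, and put $\kappa=\frac12\sqrt{D/M}$. For a list $H$ of $2^D$ sign vectors, the class $F_H$ has centered dimension at most $D$.

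Draw $h$ uniformly from the list. Independently for each $i$, let $m(i)=h(i)$ with probability $\kappa$, and $m(i)=0$ otherwise. Given $h$, the outputs are independent with means $\kappa h(i)$. The chi-squared divergence of their marginal law from their law under $m=0$ is
$$4^{-D}\sum_{h,h'\in H}\prod_{i=1}^M\big(1+\kappa^2h(i)h'(i)\big)-1.$$
If the list is drawn uniformly at random, this has expectation
$$2^{-D}\big((1+\kappa^2)^M-1\big)\le2^{-D}(e^{D/4}-1)\le\tfrac14.$$
Fix a list with divergence at most $1/4$. The total variation distance is then at most $1/4$.

Write $Q=1-V_M$. Under $m=0$ we have $Q=0$. Under the mixture, $MQ$ is binomial with parameters $M$ and $\kappa$. Since $M\kappa\ge1$,
$$E[\min\{Q,\kappa\}]\ge\kappa-\tfrac12\sqrt{\kappa/M}\ge\kappa/2.$$
Clip an estimator of $Q$ to $[0,\kappa]$. Its two means differ by at most $\kappa/4$, and clipping does not increase its error relative to $\min\{Q,\kappa\}$. The two risks therefore sum to at least $\kappa/4$. □

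## 6 Estimation Compared with Learning

We return to the squared loss. Call $F$ *learnable* if some regression estimator $\hat m$ satisfies $E\int(\hat m-m)^2\,dP_X\to0$ uniformly over the i.i.d. models of Section 2.1. Under the usual measurability conditions, a class with finite fat-shattering dimension at every scale is learnable [1].

### 6.1 Convex Classes

Norm balls of a kernel space, smoothness classes and convex combinations of neurons are all convex. For such classes a center is always available.

**Theorem 7** *Let $F$ be convex and $\gamma>0$. Then $D_{\gamma^2}(F)=\mathrm{fat}_\gamma(F)$, and $R_M(F)\to0$ if and only if $F$ is learnable. Moreover,*
$$R_M(F)\ge\gamma^2/2\qquad\text{for }M\le\mathrm{fat}_\gamma(F),\tag{9}$$
$$R_M(F)\le C\Big(\gamma^2+\frac{\mathrm{fat}_\gamma(F)\log^2M}{M}+M^{-1/2}\Big)\qquad\text{for }M\ge2.\tag{10}$$
*The bound (10) does not require convexity, and it is attained by the training error of a least squares fit.*

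**Proof** Condition (2) with $\varepsilon=\gamma^2$ implies $b_i-a_i\ge2\gamma$. Hence $D_{\gamma^2}\le\mathrm{fat}_\gamma$.

Conversely, suppose that $D$ points are shattered with levels $c_i\pm\gamma$. Regard each $f_\sigma$ as its vector of values at these points. For every $w\in\mathbb R^D$, some $\sigma$ satisfies
$$\sum_iw_i(f_\sigma(x_i)-c_i)\ge\gamma\sum_i|w_i|.$$
By separation, the convex hull of the $f_\sigma$ contains the box $c+[-\gamma,\gamma]^D$. Thus $F$ realizes every vector of this box. In particular $c$ is a center, which proves the equality of the dimensions. The argument of Section 5.1 now applies without rounding and gives (9).

If $R_M\to0$, Theorem 2 shows that $\mathrm{fat}_\gamma$ is finite for all $\gamma$, so $F$ is learnable. If $F$ is learnable, fit a model on half of the sample and compute its error on the other half. This gives $R_M^{\rm iid}\to0$, and hence $R_M\to0$ by Theorem 2.

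The proof of (10) is the standard analysis of least squares over a net. Apply Theorem 4 to $\bar F$, with
$$I_u=[u-\gamma-1/M,\ u+\gamma+1/M]\cap[-1,1].$$
Cubes have dimension at most $\mathrm{fat}_\gamma$. We obtain a set $\mathcal S$ with $\log|\mathcal S|\le C\,\mathrm{fat}_\gamma\log^2M$ that approximates every member of $F$ to within $\gamma+2/M$ at all design points.

Let $\hat V=\min_{s\in\mathcal S}\|Y-s\|^2$. Identifying $m$ with its vector of values, we have
$$\hat V-\|r\|^2=\min_{s\in\mathcal S}\{\|s-m\|^2-2\langle r,s-m\rangle\}.$$
Choosing $s$ close to $m$ bounds the expected positive part by $C(\gamma^2+1/M)$. Given the covariates, Hoeffding's lemma yields, for every $s$,
$$E\exp\Big(\frac M2\big(2\langle r,s-m\rangle-\|s-m\|^2\big)\Big)\le1.$$
So the expected negative part is at most $(2/M)\log(1+|\mathcal S|)$. Finally, $E|\|r\|^2-V_M|\le2M^{-1/2}$. □

For a convex class, accuracy $\delta$ thus requires more than $\mathrm{fat}_{2\sqrt\delta}$ observations. Fitting a model achieves it with about $\mathrm{fat}_{c\sqrt\delta}/\delta+\delta^{-2}$ observations, up to logarithms, where $c$ is an absolute constant. In the term that depends on the class, avoiding the fit can save at most a factor $1/\delta$, apart from logarithms and this constant change of scale.

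For Lipschitz functions on $[0,1]^n$, (9) recovers the known lower bound of order $M^{-2/n}$ [7]. For $n\ge2$ this is the order of the bias bound for the modified 1-NN estimator in [13].

### 6.2 Identically Distributed Covariates

The i.i.d. bound in Theorem 1(b) applies only up to roughly $\sqrt D$ observations, and for general classes this cannot be improved. Take $F=\{-1,1\}^D\cup\{0\}$ on $D$ points. Here $m^2$ is a constant, equal to $0$ or $1$, and it is estimated without bias by the product of two outputs with the same covariate. For any fixed accuracy, $O(\sqrt D)$ observations provide enough disjoint pairs.

Convexity removes this possibility. The proof uses Poisson moment matching, as developed for properties of discrete distributions in [17,18].

**Theorem 8** *For every $\gamma>0$ there is $D_0(\gamma)$ with the following property. If $F$ is convex and $\mathrm{fat}_\gamma(F)\ge D\ge D_0(\gamma)$, then*
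$$R_M^{\rm iid}(F)\ge\gamma^2/10\qquad\text{for }M\le\frac D{40\log_2D}.$$

**Proof** As above, $F$ realizes a box $c+[-\gamma,\gamma]^D$ on points $x_1,\dots,x_D$. We use outputs $\pm1$. All limits below are as $D\to\infty$.

Put $L=\lceil2\log_2D\rceil$. Let $\lambda_0,\dots,\lambda_L$ be the extremal points of the Chebyshev polynomial of degree $L$, transferred to $[L^{-2},1]$. Let $\omega_j$ be the values at zero of the corresponding Lagrange polynomials. Then
$$\sum_j\omega_j=1,\qquad\sum_j\omega_j\lambda_j^k=0\quad(1\le k\le L).\tag{11}$$
The signs of the $\omega_j$ alternate, as do the values $\pm1$ of the Chebyshev polynomial at the nodes. Evaluating that polynomial at zero therefore gives
$$A:=\sum_j|\omega_j|=\cosh\big(2L\,\mathrm{artanh}(1/L)\big)\le41/9.$$

Give each point $x_i$, independently, the weight $w_i=\lambda_j$ and the mark $e_i=\mathrm{sign}(\omega_j)$ with probability
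$$\pi_j=\frac{|\omega_j|}{AL^2\lambda_j}.$$
These probabilities sum to at most one. With the remaining probability put $w_i=0$ and $e_i=1$. Then $E[w_i]=L^{-2}$ and $E[w_ie_i]=(AL^2)^{-1}$.

The covariate distribution is proportional to $w$. The event $w=0$ has probability tending to zero, and on it we use any fixed distribution on the points. For $e\in\{-1,1\}$, define a prior $\Pi_e$ by
$$m(x_i)=c_i+\gamma\,\xi_i\,1\{e_i=e\},$$
where the $\xi_i$ are independent fair signs.

Both $\sum_iw_i$ and $\sum_iw_ie_i$ have variance at most $D/L^2$. By Chebyshev's inequality, their ratio satisfies $\sum_iw_ie_i/\sum_iw_i\to1/A$ in probability, up to an error $o(1)$. The ratio is bounded, so the prior means of $\int m^2\,dP_X$ differ by $\gamma^2(1/A+o(1))$.

Let $\Lambda=L/12$, and suppose that we observe a Poisson number of outputs at $x_i$, with mean $\Lambda w_i$. The total count is $(1+o(1))D/(12L)$ with probability tending to one, and so it exceeds $M$. Choosing $M$ of the observations in random order then gives an i.i.d. sample. Hence any estimator for $M$ observations can be used in this experiment, at an additional risk of $o(1)$.

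Under each prior, the data at different points are independent. At one point, let $U_k$ be the law of $k$ outputs whose common mean is $c_i+\gamma\xi_i$, and let $U_k'$ be their law when the mean is $c_i$. On the event of $k$ observations, the laws under the two priors differ by $\beta_k(U_k-U_k')$, where
$$\beta_k=\sum_j\pi_j\,\mathrm{sign}(\omega_j)\,e^{-\Lambda\lambda_j}\frac{(\Lambda\lambda_j)^k}{k!}.$$
We have $U_k=U_k'$ for $k\le1$. For $k\ge2$, expand the exponential:
$$\beta_k=\frac1{AL^2}\sum_{l\ge0}\frac{(-1)^l\Lambda^{k+l}}{k!\,l!}\sum_j\omega_j\lambda_j^{k+l-1}.$$
By (11), the inner sum vanishes when $k+l\le L+1$. Otherwise it is at most $A$ in absolute value. Therefore
$$\sum_{k\ge2}|\beta_k|\le\sum_{q>L+1}\frac{(2\Lambda)^q}{q!}\le\sum_{q>L+1}2^{-q}\le2^{-L}.$$
Summing over the $D$ points, the total variation distance is at most $D2^{-L}\le1/D$. Now (8) gives
$$R_M^{\rm iid}\ge\frac{\gamma^2}{2A}-o(1),$$
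uniformly in $c$ and in the stated range of $M$. Since $1/(2A)\ge9/82>1/10$, the theorem follows. □

## 7 Conclusion

For independent observations with bounded outputs, the residual variance can be estimated uniformly over a class exactly when the class cannot shatter arbitrarily large sets, at a fixed scale, around one of its own members. The critical scale gives the exact limiting minimax error. The same statement holds for the Bayes error, with the product in (2) replaced by the height of a chord.

This also settles in what sense the problem is easier than regression. Some nonconvex classes permit estimation although they cannot be learned. For convex classes, estimation and learning are possible in the same cases. At a sufficiently small fixed error, the required sample size is at least of order $D/\log D$ for large fat-shattering dimension $D$, even with i.i.d. data.

The estimator of Section 4 uses the class $F$ and is not computationally efficient in general. We also do not know whether the logarithms in Theorem 1 are necessary. Finally, the dimension does not determine the rate of each individual class: the classes in Theorem 6 have error at least of order $\sqrt{D/M}$, whereas (10) is smaller for a convex class of the same large dimension.
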